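\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}[1]{\bm{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\risk}[1]{\varepsilon_{\mathrm{gen},#1}^{\mathrm{ord}}}

\begin{document}

\title{Exact Risk Gaps and an Elementary Ranking Proof\\
for Null-Space SVD Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit the ranking of the singular vectors used in null-space estimation.
Li, Cohen, and Puzis proved that, under Gaussian training with an isotropic
signal subspace, the expected generalization risk increases strictly with the
SVD rank.  We obtain their theorem by rotating two rows of the data matrix
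and differentiating once.  This expresses every risk gap as the mean of a
weighted square.  The calculation needs no Wishart density, no Haar measure,
and no conditioning on the sample eigenvalues.  As a separate application, we
combine the same identity with a correlation inequality to prove the ranking
for unequal spikes.
\end{abstract}

\section{Contributions}

Our subject is the rank-ordering theorem of Li, Cohen, and Puzis
\cite[Theorem~1]{lcp}, the one result that is both stated as a theorem and
proved in that paper.  Their deterministic perturbation formulas and
convergence statement are neither used nor reproved here.
\begin{enumerate}
    \item We prove the theorem at full strength, for every \(\tau\geq m\),
    every nontrivial signal subspace, every positive noise level, and all
    \(m\) ranks.  The whole proof is Section~\ref{sec:main}.  Its only
    distributional input is the Gaussian density of the data, and it gives an
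    exact formula for each risk gap.

    \item We remove the isotropy assumption.  In \cite{lcp}, unequal spikes
    are treated by a sufficient criterion and a Monte Carlo certificate for
    one example.  Section~\ref{sec:unequal} proves the ranking for every
    nonscalar signal covariance.  This extension uses two classical results
    and plays no part in the first proof.
\end{enumerate}

\section{Problem setting}

Fix \(H\in\R^{m\times n}\), \(\sigma>0\), and \(\tau\geq m\).  Let
\begin{equation}
    Y=HX+\sigma\cE\in\R^{m\times\tau},
    \qquad B=HH^T,
    \qquad \Sigma=B+\sigma^2I_m,
\end{equation}
where all entries of \(X\) and \(\cE\) are independent standard Gaussians.
The matrix \(Y\) is denoted by \(\widetilde Z(\sigma)\) in \cite{lcp}.  Its
columns are independent with law \(\mathcal N(0,\Sigma)\), so its density is
\begin{equation}
    p(Y)=c\,\exp\!\left\{-\tfrac12\tr(\Sigma^{-1}A)\right\},
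    \qquad A=YY^T.
    \label{eq:density}
\end{equation}

The discriminant of the characteristic polynomial of \(A\) is a polynomial in
\(Y\), and it is nonzero at \(Y=[\operatorname{diag}(1,\ldots,m)\ \ 0]\).
Outside a null set, which we discard, \(A\) therefore has distinct
eigenvalues \(\lambda_{(0)}<\cdots<\lambda_{(m-1)}\).  Let
\(\V{u}_{(0)},\ldots,\V{u}_{(m-1)}\) be corresponding unit eigenvectors.
Their signs affect none of the integrals below.  For an independent test
measurement \(\V{z}\) with second-moment matrix \(\Sigma\), the expected
generalization risk of rank \(i\) is
\begin{equation}
    \risk{i}
      =\E\bigl[(\V{u}_{(i)}^T\V{z})^2\bigr]
      =\E\bigl[\V{u}_{(i)}^T\Sigma\V{u}_{(i)}\bigr]
      =\sigma^2+\E\bigl[\V{u}_{(i)}^TB\V{u}_{(i)}\bigr].
    \label{eq:risk}
\end{equation}
Throughout, fix any two ranks \(i<j\) and write
\begin{equation}
    \V{u}=\V{u}_{(i)},
    \qquad \V{v}=\V{u}_{(j)},
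    \qquad \delta=\lambda_{(j)}-\lambda_{(i)}>0.
\end{equation}

\section{Exact gap identity and isotropic ranking}
\label{sec:main}

When the data are rotated, the eigenvectors rotate with them and the density
changes by an explicit factor.  These two effects must cancel in the mean.

\begin{prop}[Exact gap identity]
\label{prop:gap}
For every fixed symmetric \(C\in\R^{m\times m}\),
\begin{equation}
    \boxed{
    \E\bigl[\V{v}^TC\V{v}-\V{u}^TC\V{u}\bigr]
      =-\E\bigl[\delta\,(\V{u}^TC\V{v})(\V{u}^T\Sigma^{-1}\V{v})\bigr].}
    \label{eq:gap}
\end{equation}
\end{prop}

\begin{proof}
For coordinates \(a<b\), put
\[
    J_{ab}=\V{e}_a\V{e}_b^T-\V{e}_b\V{e}_a^T,
    \qquad
    \omega_{ab}=u_av_b-u_bv_a,
\]
and let \(R_t=e^{tJ_{ab}}\), a rotation of the \((a,b)\)-plane.  The
substitution \(Y\mapsto R_tY\) preserves Lebesgue measure, sends
\(\V{u},\V{v}\) to \(R_t\V{u},R_t\V{v}\), and leaves the \(2\times2\)
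determinant \(\omega_{ab}\) unchanged.  Hence
\begin{equation}
    \int\omega_{ab}\,(R_t\V{u})^TC(R_t\V{v})\,p(R_tY)\,dY
    \label{eq:constant}
\end{equation}
does not depend on \(t\).  Here \(\V{u},\V{v},\omega_{ab}\) are computed from
\(Y\), so \(t\) enters only through \(R_t\).  The \(t\)-derivative of the
integrand is bounded by a constant times
\((1+\|Y\|_F^2)\exp\{-\|Y\|_F^2/(2\|\Sigma\|_2)\}\), so we may differentiate
under the integral.  At \(t=0\) this gives \(\E[\omega_{ab}L(J_{ab})]=0\),
where
\[
    L(J)=(J\V{u})^TC\V{v}+\V{u}^TCJ\V{v}
          -(\V{u}^TC\V{v})\tr(\Sigma^{-1}JA).
\]
Since \(L\) is linear, summing over \(a<b\) gives \(\E[L(K)]=0\) for
\[
    K=\sum_{a<b}\omega_{ab}J_{ab}=\V{u}\V{v}^T-\V{v}\V{u}^T.
\]
Now \(K\V{u}=-\V{v}\), \(K\V{v}=\V{u}\), and
\(KA=\lambda_{(j)}\V{u}\V{v}^T-\lambda_{(i)}\V{v}\V{u}^T\).  Thus
\[
    L(K)=\V{u}^TC\V{u}-\V{v}^TC\V{v}
          -\delta\,(\V{u}^TC\V{v})(\V{u}^T\Sigma^{-1}\V{v}),
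\]
and \(\E[L(K)]=0\) is \eqref{eq:gap}.
\end{proof}

For an isotropic signal, the two bilinear factors in \eqref{eq:gap} are
proportional when \(C=B\).

\begin{theorem}[Isotropic ranking with exact gaps]
\label{thm:isotropic}
Let \(B=\beta\Pi\), with \(\beta>0\) and \(\Pi\) an orthogonal projector
other than \(0\) and \(I_m\).  Then, for all \(\sigma>0\), \(\tau\geq m\),
and \(i<j\),
\begin{equation}
    \boxed{
    \risk{j}-\risk{i}
      =\frac{\E\bigl[\delta\,(\V{u}^TB\V{v})^2\bigr]}
            {\sigma^2(\sigma^2+\beta)}>0.}
    \label{eq:isotropic}
\end{equation}
In particular, \(\risk{0}<\risk{1}<\cdots<\risk{m-1}\), which is
\cite[Theorem~1]{lcp}.
\end{theorem}

\begin{proof}
We have \(\Sigma^{-1}=\sigma^{-2}I_m-B/[\sigma^2(\sigma^2+\beta)]\) and
\(\V{u}^T\V{v}=0\), so the equality is \eqref{eq:gap} with \(C=B\).

The function \(\delta\,(\V{u}^TB\V{v})^2\) is nonnegative and continuous on
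the open set where \(A\) has simple spectrum, and \(p>0\).  For strictness it
therefore suffices to find one point where this function is nonzero.  Take
unit vectors \(\V{f}\in\operatorname{range}(\Pi)\) and
\(\V{g}\in\operatorname{Null}(\Pi)\), and an orthogonal matrix \(O\) whose
columns \(i\) and \(j\), counted from zero, are \((\V{f}\pm\V{g})/\sqrt2\).
At \(Y=[O\operatorname{diag}(1,\ldots,m)\ \ 0]\) we have
\(\V{u}^TB\V{v}=\beta/2\).
\end{proof}

\begin{observation}[Scope of the identity]
The proof of Proposition~\ref{prop:gap} works for any positive definite
\(\Sigma\).  Rotations also fix the sample eigenvalues, so any bounded
measurable function of them can be inserted in \eqref{eq:constant}.  Thus
\eqref{eq:gap} holds conditionally on those eigenvalues as well.
\end{observation}

\section{Unequal spikes}
\label{sec:unequal}

For a general \(B\), the choice \(C=\Sigma^{-1}\) still produces a square in
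\eqref{eq:gap}.  We show that this square bounds the risk gap from below.

\subsection{Two classical inputs}

\paragraph{Eigenvalues of nested submatrices.}
Let \(T=O^T\operatorname{diag}(x_1,\ldots,x_m)O\), where \(x_1<\cdots<x_m\)
and \(O\) is Haar orthogonal.  Let \(\mu\) and \(\nu\) be the increasingly
ordered spectra of nested principal submatrices of sizes \(m-1\) and \(m-2\).
Given \(\nu\), the density of \(\mu\) is proportional to
\begin{equation}
    \prod_{k<\ell}(\mu_\ell-\mu_k)
    \prod_{k,\ell}|\mu_k-x_\ell|^{-1/2}
    \prod_{k,\ell}|\mu_k-\nu_\ell|^{-1/2}
    \label{eq:corners}
\end{equation}
on the box \(\max(x_k,\nu_{k-1})<\mu_k<\min(x_{k+1},\nu_k)\),
\(1\leq k\leq m-1\), where \(\nu_0=-\infty\) and \(\nu_{m-1}=+\infty\).  This
is the conditional form of the real case of
\cite[Proposition~1.1]{neretin}.

\paragraph{The FKG inequality.}
Suppose that a smooth positive probability density \(f\) on an open box
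satisfies \(\partial_k\partial_\ell\log f\geq0\) for all \(k\ne\ell\).  Then
any two bounded, coordinatewise nondecreasing functions have nonnegative
covariance under \(f\) \cite{karlinrinott}.  This applies to
\eqref{eq:corners}, whose mixed logarithmic derivatives are
\((\mu_\ell-\mu_k)^{-2}\).

\subsection{Ranking for a general signal covariance}

\begin{theorem}[Unequal-spike ranking]
\label{thm:general}
Let \(B=HH^T\) be other than a multiple of \(I_m\).  Then, for all
\(\sigma>0\), \(\tau\geq m\), and \(i<j\),
\begin{equation}
    \boxed{
    \risk{j}-\risk{i}
      \geq\sigma^4\,\E\bigl[\delta\,(\V{u}^T\Sigma^{-1}\V{v})^2\bigr]>0.}
    \label{eq:general}
\end{equation}
\end{theorem}

\begin{proof}
The strict inequality follows as in Theorem~\ref{thm:isotropic}, with
\(\V{f},\V{g}\) unit eigenvectors of \(B\) for two different eigenvalues.
For the first inequality, put \(U=[\V{u}_{(0)},\ldots,\V{u}_{(m-1)}]\) and
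\[
    T=U^T\Sigma^{-1}U,
    \qquad
    \varphi_k=(T^{-1})_{kk}+\sigma^4T_{kk}
    \quad(0\leq k<m).
\]
Equation \eqref{eq:risk} gives \(\risk{k}=\E[(T^{-1})_{kk}]\), and
\eqref{eq:gap} with \(C=\Sigma^{-1}\) gives
\(\E[T_{ii}-T_{jj}]=\E[\delta\,T_{ij}^2]\).  The claim is therefore
\(\E[\varphi_j-\varphi_i]\geq0\).

In the integral defining this expectation, substitute \(Y\mapsto OY\) and
average over a Haar orthogonal \(O\).  For fixed \(Y\), the eigenvalues do
not move and \(OU\) is Haar.  By \eqref{eq:density}, it suffices to prove
\begin{equation}
    \E_0\Bigl[(\varphi_j-\varphi_i)
       \exp\Bigl\{-\tfrac12\sum_k\lambda_{(k)}T_{kk}\Bigr\}\Bigr]\geq0,
    \label{eq:haar}
\end{equation}
where the \(\lambda_{(k)}\) are fixed and, under \(\E_0\), \(T\) is a Haar
conjugate of \(\Sigma^{-1}\).  The left side is continuous in \(B\), so we
may assume that \(\Sigma^{-1}\) has distinct eigenvalues
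\(0<x_1<\cdots<x_m\leq\sigma^{-2}\).

Let \(N\) be \(T\) with rows and columns \(i,j\) deleted, and put
\(d=T_{ii}-T_{jj}\).  Since \(T_{ii}+T_{jj}=\sum_kx_k-\tr N\), the
exponential in \eqref{eq:haar} has the form \(h(N)e^{\delta d/4}\) with
\(h>0\).  Exchanging the indices \(i\) and \(j\) preserves the law of \(T\),
fixes \(N\), negates \(d\), and exchanges \(\varphi_i\) with \(\varphi_j\).
Hence \(\E_0[\sinh(\delta d/4)\mid N]=0\), and the left side of
\eqref{eq:haar} equals
\begin{equation}
    2\,\E_0\bigl[h(N)\,\varphi_j\sinh(\delta d/4)\bigr]
    =2\,\E_0\Bigl[h(N)\operatorname{Cov}_0
        \bigl(\varphi_j,\sinh(\delta d/4)\bigm|N\bigr)\Bigr].
    \label{eq:covariance}
\end{equation}

Let \(\mu\) be the spectrum of \(T\) with row and column \(j\) deleted.  An
orthogonal change of the coordinates other than \(i,j\) preserves the law of
\(T\), fixes \(\mu\), and conjugates \(N\).  The law of \(\mu\) given \(N\)
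thus depends only on the spectrum \(\nu\) of \(N\), and it is
\eqref{eq:corners}.  Cramer's rule and a comparison of traces give
\[
    \varphi_j=\frac{\prod_k\mu_k}{\prod_kx_k}
       +\sigma^4\Bigl(\sum_kx_k-\sum_k\mu_k\Bigr),
    \qquad
    d=2\sum_k\mu_k-\sum_kx_k-\tr N.
\]
So \(d\) increases in each \(\mu_k\).  Since \(\mu_\ell\geq x_\ell\) on the
box, we also have
\[
    \frac{\partial\varphi_j}{\partial\mu_k}
      =\frac{\prod_{\ell\ne k}\mu_\ell}{\prod_\ell x_\ell}-\sigma^4
      \geq\frac1{x_kx_m}-\sigma^4\geq0.
\]
By the FKG inequality, the covariance in \eqref{eq:covariance} is
nonnegative.  This proves \eqref{eq:haar}.
\end{proof}

\section{Relation to the column-swap proof and earlier work}

The proof in \cite{lcp} is the only earlier proof of the isotropic theorem
that we know.  It is brief, but it starts from the conditional law of the
entire eigenvector matrix given the eigenvalues.  That law is obtained from
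the Wishart density and the decomposition of Lebesgue measure on symmetric
matrices into a spectral part and Haar measure.  The sign of the gap then
comes from pairing each orthogonal matrix with its column swap.  A comparison
of the same kind, for Rayleigh quotients of \(\Sigma^{-1}\), underlies the
order-preservation result of Sheena and Takemura \cite{sheenatakemura}.

Section~\ref{sec:main} replaces the Wishart density, the spectral change of
variables, the conditioning, and the pairing by one derivative along a plane
rotation.  It never determines the distribution of an eigenvalue or an
eigenvector, and the sign is read from a square.  The exchange of indices in
the proof of Theorem~\ref{thm:general} is the column swap of \cite{lcp}.  The
additional step there is to condition on \(N\), which makes the FKG
inequality available.

Differentiating an invariant integral is a classical device.  It is the
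principle behind the identities of Stein and Haff \cite{stein,haff}, and
behind the loop equations for angular integrals used by Berg\`ere and Eynard
\cite{bergereeynard}.  The closest analogue of \eqref{eq:gap} that we know is
the relation
\[
    \E[y_b^2-y_a^2]=2(\theta_b-\theta_a)\,\E[y_a^2y_b^2]
\]
for the Bingham density proportional to \(\exp\sum_k\theta_ky_k^2\) on the
sphere; see \cite{seikume}.  There the plane of rotation is fixed.  Here it
is the random plane of two sample eigenvectors, and the invariant weights
\(\omega_{ab}\) assemble its rotation from rotations of fixed planes.

The use of the FKG inequality for eigenvalue densities follows Perlman and
Olkin \cite{perlmanolkin}.  The quantities
\(\V{u}_{(i)}^T\Sigma\V{u}_{(i)}\) are also the oracle eigenvalues of
nonlinear covariance shrinkage, whose large-dimensional behavior was found by
Ledoit and P\'ech\'e \cite{ledoitpeche}.  The statements above hold at fixed
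\(m\) and \(\tau\).

\section{Conclusion}

The isotropic ranking follows from the rotation invariance of Lebesgue
measure.  Up to an explicit positive constant, the risk gap between two ranks
is the mean of their sample eigenvalue gap times their squared coupling
through the signal covariance.  For unequal spikes, the same identity and the
FKG inequality give a positive lower bound of the same form.  Under Gaussian
training with \(\tau\geq m\), the expected generalization risks are therefore
strictly ranked at every positive noise level whenever the signal covariance
is nonscalar.

\end{document}
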